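# Power Limits of ρ-value Testing under Arbitrary Dependence, and When the Alternative Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures based on ρ-values or on the local false discovery rate (Lfdr) gain power by learning the alternative from the data. This article studies how much power survives when the false discovery rate (FDR) must be controlled under any dependence among the null statistics. The null marginal is known, and asymptotic power is the fraction of hypotheses rejected with probability tending to one under an i.i.d. two-group model.

For a known model with a continuously distributed likelihood ratio, we give an exact formula for the best power of a procedure that is valid under arbitrary dependence. For unknown models, we show that any such permutation-symmetric procedure is nearly matched in number of rejections by a randomized procedure with one predetermined ρ-value. This holds on every data set where the rejections are numerous but form a small fraction of the hypotheses.

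The conclusion reverses when each null statistic keeps its null law conditionally on the non-null statistics. For a standard normal null, one data-driven procedure then attains the optimal power at every normal location mixture. If instead the non-null statistics are independent unit-variance normals, it can attain the power of the Lfdr oracle. These two results use Hardy's uncertainty principle and come without a convergence rate.

## 1 Introduction

Test statistics in microbiome studies, brain imaging and genomics are dependent in ways that are hard to model. The same studies contain enough hypotheses to reveal the sign, size and location of the signals. An analyst would like to use this information while keeping an error guarantee that does not require a model for the dependence.

Qin, Gang and Xia (2023) use the alternative through the ρ-value $f_0/g$, where $f_0$ is the null density and $g$ is any density. Under independence, the Benjamini–Hochberg (BH) procedure on calibrated ρ-values controls the FDR for every predetermined $g$. With the true alternative and null proportion, it has the power of the Lfdr oracle of Sun and Cai (2007).

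Qin et al. estimate $g$ by sample splitting. They also suggest that splitting can be dropped if one uses the correction of Benjamini and Yekutieli (2001) or the e-BH procedure of Wang and Ramdas (2022), both of which tolerate arbitrary dependence. Those guarantees do not cover a fitted $g$: a narrow spike at an observation can force its rejection. The suggestion nevertheless raises a basic question. Can any procedure learn the alternative and remain valid under arbitrary dependence?

Existing theory mostly concerns particular procedures. The Benjamini–Yekutieli factor is sharp for BH (Guo and Rao, 2008), and other step-up rules and adaptive versions are given by Blanchard and Roquain (2008, 2009). Even Gaussian dependence can inflate the FDR of BH (Dobriban, 2026; Lei, 2026), although not without limit (Wei, 2026). Weights can be learned when independent folds are known (Ignatiadis and Huber, 2021).

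Two general representations are also available. Every FDR procedure can be written using compound e-values (Ignatiadis et al., 2024b), and every one is covered by a closure principle (Xu et al., 2025; see also Ramdas, 2026). In both, the e-values may depend on the whole data set. To our knowledge, neither has been used to identify the optimal power or to decide whether learning is possible.

This article makes three contributions.

First, we find the optimal power under arbitrary dependence at a known two-group model with a continuously distributed likelihood ratio. At every nontrivial normal location mixture, it strictly exceeds the power of uncorrected BH with the ideal ranking.

Second, we prove a finite-sample converse to the e-value construction. Predetermined ρ-values nearly match every symmetric procedure that is valid under arbitrary dependence, provided its rejections are numerous but form a small fraction of all tests. When the model is known up to a symmetry, such as the sign of the effects, the maximin gain from learning is exactly zero.

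Third, for normal location mixtures we show that dependence among the nulls is not the obstacle. Learning has no asymptotic cost under the condition of Lehmann and Romano (2005), which requires null validity given the non-null statistics and leaves the dependence among the nulls unrestricted.

Section 2 states the procedures and results, and Section 3 discusses their limitations. All proofs are in the Appendix.

## 2 Methodology

We first separate the laws under which a procedure must be valid from the model under which its power is measured. Sections 2.2–2.4 treat known and unknown models, and Section 2.5 treats side information.

### 2.1 Problem formulation

We observe $X_1,\dots,X_m$ in a Polish space and test $H_{0,i}:\theta_i=0$, where $\theta\in\{0,1\}^m$ is fixed. The null law $P_0$ is known and has density $f_0>0$. A procedure, possibly randomized, returns a set $\mathcal R$ of size $R$. With $S=\{i:\theta_i=0\}$, its FDR is $E\{|\mathcal R\cap S|/(R\vee1)\}$ (Benjamini and Hochberg, 1995). We write $Q(h)=\int h\,dQ$.

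Consider three classes of joint laws.

- **(D1)** Each null statistic has marginal law $P_0$.
- **(D2)** Each null statistic has law $P_0$ conditionally on all the non-null statistics.
- **(D3)** Each null statistic has marginal law $P_0=N(0,1)$. The non-null statistics are mutually independent, with laws $N(\mu_i,1)$ for arbitrary $\mu_i$.

Class (D1) is arbitrary dependence and contains the other two. Class (D2) includes all laws in (D1) whose null and non-null blocks are independent of each other. In (D3), the nulls may depend on the non-nulls. None of the classes restricts the dependence among the nulls.

Fix $\alpha\in(0,1)$. A procedure is *valid* on a class if its FDR is at most $\alpha$ for every $m$, every $\theta$ and every law in the class.

Power is evaluated under the working model
$$X_i\overset{iid}{\sim}F=\pi_0P_0+(1-\pi_0)P_1,\qquad L=dF/dP_0 .$$
Here $1/L$ is a ρ-value that ranks the hypotheses in the same order as the Lfdr $\pi_0/L$.

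**Definition 1.** A procedure *attains rate $r$ at $F$* if $P_F(R\ge r'm)\to1$ for every $r'<r$.

**Remark 1.** A procedure that attains rate $r$ and controls the FDR under the working model has at least $\{(1-\alpha)r-o(1)\}m$ expected true positives. The definition gives no credit to gambles such as rejecting everything with probability $\alpha$.

Let $\beta(t)$ be the power of the most powerful level-$t$ test of $P_0$ against $F$, with $\beta(t)=1$ for $t\ge1$. For $c>0$, define
$$D(c)=P_0\{(L-c)_+\}=\sup_{t\ge0}\{\beta(t)-ct\}.$$
Then $1-D(c)=P_0(L\wedge c)\in(0,c]$. Since $\beta$ is concave and continuous,
$$
\begin{aligned}
r_a(F)&:=\max\{r\in[0,1]:r\le\beta(ar)\}\\
&=\max\{r\in[0,1]:r\le D(c)+acr\ \text{ for all }c>0\}.
\end{aligned}\tag{1}
$$
We set $r_\infty=1$. Some results use the following assumption.

**(A1)** $L(X)$ has a continuous distribution under $P_0$.

Under (A1), BH at level $a$ with the ideal ranking has rate $r_a(F)$ (Genovese and Wasserman, 2002). The Lfdr oracle has rate $r_{\alpha/\pi_0}(F)$. The Benjamini–Yekutieli procedure has rate zero, because its working level tends to zero.

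### 2.2 The optimal rate for a known model

Define
$$
r^*(F)=\max\Big\{r\in[0,1]:\ r\le D(c)+\frac{\alpha c r}{1-D(c)}\ \text{ for all }c>0\Big\}.\tag{2}
$$
This is the formula for the Lfdr oracle with $\pi_0$ replaced by $1-D(c)$. Intuitively, $D(c)$ is the mass that the nulls cannot supply even on an event where their density reaches $cf_0$.

> **Algorithm 1. The oracle ρ-value procedure under arbitrary dependence**
>
> **Input:** the data; a model $F$ satisfying (A1); a list size $1\le k\le m$; level $\alpha$.
>
> 1. Convert $\rho_i=1/L(X_i)$ into p-values $p_i$ using its null distribution function.
> 2. For $0\le j<l\le k$, put
> $$t_{j,l}=\frac{\alpha k(l-j)}{(m-j)(k-j)}.$$
> Let $l_j$ maximize $\beta(t_{j,l})-l/m$ over $l\in\{j+1,\dots,k\}$.
> 3. Check whether $p_{(l_j)}\le t_{j,l_j}$ for every $j=0,\dots,k-1$.
>
> **Output:** the hypotheses with the $k$ smallest p-values if the check passes, and none otherwise.

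Each comparison is an order-statistic test of the type due to Rüger (1978). They are combined as in the closure principle of Xu et al. (2025).

**Theorem 1.**

(a) *Every procedure valid on (D2), and hence every procedure valid on (D1), satisfies*
$$E_F(R\wedge k)\le mD(c)+\frac{\alpha ck}{1-D(c)}\qquad\text{for all }m\text{ and all }k,c>0.\tag{3}$$
*In particular, it cannot attain a rate above $r^*(F)$ at $F$.*

(b) *Under (A1), Algorithm 1 is valid on (D1). For a suitable sequence $k=k_m$, it attains rate $r^*(F)$ at $F$.*

**Proposition 1.** *We have $r_\alpha(F)\le r^*(F)\le r_{\alpha/\pi_0}(F)$. The first inequality is strict if $P_0(L>1/\alpha)>0$ and $r_\alpha(F)<1$.*

For $P_0=N(0,1)$, both conditions hold at every normal location mixture other than $P_0$, since $L$ is positive and unbounded. At such a model, specified in advance, one can therefore be valid under arbitrary dependence and more powerful than BH.

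### 2.3 Unknown models under arbitrary dependence

The next procedure does no learning. It is a known randomized form of e-BH (Xu and Ramdas, 2023; Ignatiadis et al., 2024a). We allow ρ-values in $[0,\infty]$.

> **Algorithm 2. Randomized BH with a predetermined ρ-value**
>
> **Input:** the data; a predetermined density $g$; level $a$.
>
> 1. Put $\rho_i=\rho(X_i)$, where $\rho=f_0/g$.
> 2. Draw i.i.d. uniform variables $U_1,\dots,U_m$, independently of the data.
>
> **Output:** the rejections of BH at level $a$ applied to $U_1\rho_1,\dots,U_m\rho_m$.

Algorithm 2 has FDR at most $a$ on (D1). Indeed, its inputs are independent given the data, so the usual leave-one-out argument bounds the conditional FDR by $(a/m)\sum_{i\in S}1/\rho_i$. Each $1/\rho_i$ has null mean one.

Call a procedure *symmetric* if permuting the data permutes its rejections, in distribution. The following converse covers arbitrary learning algorithms, with or without random sample splitting.

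**Theorem 2.** *Fix $\kappa\in(0,1)$ and $\alpha'>\alpha/(1-\kappa)$, and consider a procedure valid on (D1).*

(a) *If the procedure is symmetric, then for each $m$ there is a density $g$ such that, for every data set $x$ and every $0<k\le\kappa m$,*
$$E(R\wedge k\mid X=x)\le\sum_{i=1}^m\min\Big\{1,\frac{\alpha'k}{m\rho(x_i)}\Big\}.\tag{4}$$

(b) *Suppose it is also nonrandomized, and let $\epsilon\in(0,1)$ and $0<k\le\kappa m$. On every data set where it makes at least $k$ rejections, Algorithm 2 with this $g$ and level $\alpha'/(1-\epsilon)$ makes at least $(1-\epsilon)k$ rejections with probability at least $1-e^{-\epsilon^2k/2}$.*

(c) *Without assuming symmetry, there are densities $g_m$, not depending on $F$, with the following property. Whenever the procedure attains a rate $r\le\kappa$ at some $F$, so does Algorithm 2 with $g_m$ at level $\alpha'$.*

Thus, for small $\kappa$, whatever learning adds to the number of rejections can be obtained without learning by slightly raising the level. When the uncertainty about $F$ is a symmetry, no change of level is needed.

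**Theorem 3.** *Let a compact group act continuously on the sample space and preserve $P_0$. Let $F_\gamma$ be the image of $F$ under $\gamma$, and let $\bar F=\int F_\gamma\,d\gamma$ be the Haar average. Assume that $\bar F$ satisfies (A1). The largest rate that one procedure valid on (D1) can attain at every $F_\gamma$ is $r^*(\bar F)$. It is attained by Algorithm 1 for $\bar F$.*

**Remark 2.** For a nontrivial normal location mixture known up to reflection, the optimal procedure in Theorem 3 uses only the two-sided p-values. Under independence, by contrast, learning the asymmetry is the source of the advantage of z-values (Sun and Cai, 2007).

Even learning the proportion of signals has an unbounded price in terms of the level.

**Proposition 2.** *Let $P_0=N(0,1)$ and $F_\pi=(1-\pi)N(0,1)+\pi N(1,1)$. For every $a>0$, no procedure valid on (D1) attains $r_a(F_\pi)$ at $F_\pi$ for all $\pi\in(0,1)$.*

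### 2.4 The data-driven procedure with arbitrarily dependent nulls

The law behind Theorem 3 lets the nulls and the non-nulls select a random model together. We now show that learning becomes possible when this coordination is excluded.

In this subsection $P_0=N(0,1)$. Let $\mathcal M$ be the set of all mixtures $G*P_0$, where $G$ is any probability measure on $\mathbb R$. Write $F_m$ for the empirical distribution, and put $\|\sigma\|=\sup_I|\sigma(I)|$, where $I$ ranges over intervals. Fix a dense sequence in $\mathcal M$, such as the finite mixtures with rational parameters.

> **Algorithm 3. The data-driven ρ-value procedure with a fit check**
>
> **Input:** the data; level $\alpha$; a cutoff $\eta_m>0$; tolerance $\epsilon_m=m^{-1/3}$.
>
> 1. Let $\hat F$ be the first mixture in the sequence with $\|F_m-\hat F\|<\epsilon_m$. If there is none, reject nothing.
> 2. For class (D2), put $\hat r=r^*(\hat F)$. For class (D3), put $\hat r=r_{\alpha/\hat\pi_0}(\hat F)$, where
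> $$\hat\pi_0=\sup\{G(\{0\}):\|F_m-G*P_0\|<\eta_m^2\},\qquad\sup\emptyset=1.$$
> 3. If $\hat r<\eta_m$, reject nothing. Otherwise let $\hat L=d\hat F/dP_0$, and choose $\lambda\ge0$ so that $\hat\Gamma=\{\hat L>\lambda\}$ has $\hat F(\hat\Gamma)=\hat r$.
>
> **Output:** $\{i:X_i\in\hat\Gamma\}$, the hypotheses with fitted ρ-value below $1/\lambda$.

The algorithm uses neither sample splitting nor a logarithmic correction.

**Theorem 4.** *There is a universal sequence $\eta_m\to0$ for which the following hold.*

(a) *The (D2) version of Algorithm 3 has FDR at most $\alpha+o(1)$, uniformly over (D2). It attains $r^*(F)$ at every $F\in\mathcal M$.*

(b) *The (D3) version has FDR at most $\alpha+o(1)$, uniformly over (D3). At every $F=G*P_0$, it attains the Lfdr oracle rate $r_{\alpha/\pi_0}(F)$, where $\pi_0=G(\{0\})$.*

(c) *Discarding the output with a suitable vanishing probability makes each version valid on its class for every $m$, with the same rates. No procedure valid on that class attains a larger rate at any $F\in\mathcal M$.*

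The reason is as follows. On an event of nonnegligible probability, the average null histogram is bounded by a multiple of the normal density. Hardy's uncertainty principle implies that two normal mixtures whose densities differ by at most such a multiple are equal. So, once the non-nulls are fixed, the nulls can pass the fit check in essentially one way. Sun and Stephens (2018) made the related observation that Gaussian correlation distorts the shoulders of a histogram more than its tails.

**Remark 3.** Part (a) does not extend to all noise distributions. Take a standard logistic null and a shift alternative with $1/\alpha<\sup L<2/\alpha-1$. Then $r^*(F)>0$. However, no procedure valid on (D2) attains a positive rate at both $F$ and its reflection. This is proved in Section A.1.

### 2.5 Side information under arbitrary dependence

Now let hypothesis $i$ have a fixed covariate $s_i$ and a known null law $P_{0,i}$ with density $f_{0,i}$. Define (D1) using these marginals. The working model has independent observations
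$$X_i\sim(1-\pi_i)P_{0,i}+\pi_iP_{1,i},\tag{5}$$
where $\pi_i$ and $P_{1,i}$ may depend on $s_i$ in any way. The procedure need not be symmetric.

**Theorem 5.** *Fix $m$, $\kappa\in(0,1)$ and $\alpha'>\alpha/(1-\kappa)^2$. For every procedure valid on (D1), there are predetermined weights $w_i>0$ with $\sum_iw_i=m$, and predetermined ρ-values $\rho_i=f_{0,i}/g_i$, such that*
$$E(R\wedge k)\le\alpha'k+\sum_{i=1}^m\pi_i\int\min\Big\{1,\frac{\alpha'kw_i}{m\rho_i}\Big\}\,dP_{1,i}$$
*for every $k>0$ and every model (5) with $\max_i\pi_i\le\kappa$.*

The sum is the expected number of true positives of the fixed rule $U_i\rho_i(X_i)/w_i\le\alpha'k/m$.

**Remark 4.** Suppose that the null and alternative laws are common to all hypotheses, and that the profile $(\pi_i)$ is known only up to a cyclic shift. Let $\bar\pi$ be its average, and let $\beta_1$ be the Neyman–Pearson power function of $P_0$ against $P_1$. Average the bound over shifts and use the concavity of $\beta_1$. For each $k$, some shift then satisfies
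$$E(R\wedge k)\le\alpha'k+m\bar\pi\,\beta_1(\alpha'k/m).$$
Subject to $\max_i\pi_i\le\kappa$, this bound is the same whether or not the signals are clustered.

## 3 Discussions

Under arbitrary dependence, knowing the model and learning it are different problems. A known model satisfying (A1) allows the rate $r^*(F)$, which is at least that of BH. For an unknown model and a small rejection fraction, little can be gained beyond choosing a good $g$ in advance. For normal location mixtures, either (D2) or (D3) removes the cost of learning.

These results describe what is attainable, and the algorithms have not been evaluated numerically. Algorithm 1 targets one model and one list size. The cutoff and discarding probability in Theorem 4 come from a compactness argument and are not explicit. Convergence may be very slow.

Three questions remain open here: a convergence rate in Theorem 4, the exact optimal rate with side information, and the noise distributions for which learning is free under (D2).

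## Appendix A. Proofs of Main Theorems and Propositions

We repeatedly use the inequality
$$R\wedge k\le\frac{k}{R\vee1}\sum_{i\in\mathcal R}v_i+\sum_{i=1}^m(1-v_i),\qquad v\in[0,1]^m,\ k>0.\tag{6}$$
For $R>0$, it follows by multiplying $R=\sum_{i\in\mathcal R}\{v_i+(1-v_i)\}$ by $\min(1,k/R)$. The lemmas are proved in Appendix B.

### A.1 Proofs of Theorems 1 and 3

**Upper bounds.** We work in the setting of Theorem 3, without (A1). Theorem 1(a) corresponds to the trivial group.

Let $\bar L(x)=\int L(\gamma^{-1}x)\,d\gamma$, and define $\bar D$ from $\bar L$. Fix $c>0$ and put
$$v=\min(1,c/\bar L),\qquad\nu=1-\bar D(c),\qquad q=\nu/c\le1 .$$
Since $v$ is invariant, $F_\gamma(v)=\bar F(v)=\nu$ for all $\gamma$. Also, $v\bar F\le cP_0$ as measures.

Draw three independent objects: a set $S$ containing each index independently with probability $\nu$, a Haar element $\gamma$, and a coin with heads probability $q$. Given these, draw the observations independently as follows.

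- For $i\notin S$, use the law $(1-v)F_\gamma/(1-\nu)$.
- For $i\in S$ on heads, use $vF_\gamma/\nu$.
- For $i\in S$ on tails, use $(P_0-v\bar F/c)/(1-q)$.

A law with zero denominator is never needed. Given $S$, each $X_i$ with $i\in S$ has law
$$qv\bar F/\nu+P_0-v\bar F/c=P_0.$$
The conditional law given $S$ is therefore in (D1). For the trivial group it is in (D2), because the non-nulls do not depend on the coin.

Given heads and $\gamma$, but not $S$, the data are i.i.d. from $F_\gamma$. Under this conditioning, $i\in S$ has probability $v(X_i)$ given the data. Average the FDR over $S$ and apply (6):
$$
\alpha\ge q\int E_{F_\gamma}\frac{\sum_{i\in\mathcal R}v(X_i)}{R\vee1}\,d\gamma
\ge\frac{\nu}{ck}\Big\{\int E_{F_\gamma}(R\wedge k)\,d\gamma-m\bar D(c)\Big\}.\tag{7}
$$
This proves (3). If rate $r>0$ is attained at every $F_\gamma$, take $k=rm$. Bounded convergence gives the inequality in (2) for $\bar F$, so $r\le r^*(\bar F)$.

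For Remark 3, at each $x$ at least one of $L(x)$ and $L(-x)$ is at most one. Thus $\bar L\le c:=(1+\sup L)/2<1/\alpha$. For this $c$ we have $\nu=1$, so all hypotheses are null and the constructed law is in (D2). Then (7) gives $r\le\alpha cr$, which forces $r=0$.

**Validity of Algorithm 1.** Fix the null set $S$, and put $j=\min(m-|S|,k-1)$ and $l=l_j$. Suppose the check passes, and let $n$ be the number of rejected non-nulls.

If $n=k$, there are no false rejections. Otherwise $n\le j$, and at least $l-n$ null p-values are at most $t_{j,l}$. Since $(l-n)/(k-n)\ge(l-j)/(k-j)$, in all cases
$$\frac{|\mathcal R\cap S|}{R\vee1}\le\frac{k-j}{k(l-j)}\,\#\{i\in S:p_i\le t_{j,l}\}.$$
The expectation of the right side is at most $\alpha|S|/(m-j)\le\alpha$.

**Power of Algorithm 1.** We need the following lemma.

**Lemma 1.** *Assume (A1), and let $0<r<r^*(F)$.*

(i) *The inequality in (2) is strict at $r$ for every $c>0$.*

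(ii) *There is $\Delta_0>0$ such that, for every $d\in[0,r]$, some $b\in[0,1]$ satisfies*
$$\beta\Big(\frac{\alpha rb}{1-d}\Big)\ge d+b(r-d)+\Delta_0 .$$

Fix such an $r$ and put $k=\lceil rm\rceil$. For $j<k$, take $b$ from Lemma 1(ii) with $d=j/m$, and let
$$l=\max\{j+1,\lceil j+b(k-j)\rceil\}.$$
Then $j<l\le k$. Moreover, $t_{j,l}\ge\alpha rb/(1-d)$ and $l/m\le d+b(r-d)+2/m$. By the definition of $l_j$,
$$\beta(t_{j,l_j})-l_j/m\ge\Delta_0-2/m\qquad\text{for all }j<k.$$

Under $F$, the p-values have distribution function $\beta$. By the Glivenko–Cantelli theorem, the check passes with probability tending to one. Letting $r\uparrow r^*(F)$ sufficiently slowly proves Theorem 1(b). If $r^*(F)=0$, there is nothing to prove.

Finally, Algorithm 1 for $\bar F$ uses only the values $\bar L(X_i)$. By invariance, their joint law is the same under every $F_\gamma$ as under $\bar F$. This completes the proof of Theorem 3. ∎

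### A.2 Proof of Proposition 1

Comparing (1) and (2) gives $r_\alpha\le r^*$.

For the upper bound, assume $\pi_0>0$, since otherwise it is trivial. If $c\ge\pi_0$, then $1-D(c)\ge\pi_0$, because $L\ge\pi_0$. Hence $r^*\le D(c)+\alpha cr^*/\pi_0$. On $[0,\pi_0]$ we have $D(c)=1-c$, so the same inequality is affine in $c$ and holds at both endpoints. Thus $r^*\le r_{\alpha/\pi_0}$.

For strictness, let $d=D(1/\alpha)>0$. The constraints defining $r_\alpha$ and $r^*$ are automatic for $c>1/\alpha$, and $D(c)\ge d$ for the other values of $c$. Therefore $r_\alpha\ge d$ and $r^*\ge r_{\alpha/(1-d)}$.

The function $\beta$ is strictly increasing until it reaches one. Since $0<r_\alpha<1$, it follows that $\beta\{\alpha r_\alpha/(1-d)\}>r_\alpha$. Continuity now gives $r_{\alpha/(1-d)}>r_\alpha$. ∎

### A.3 Proof of Theorem 2

Define
$$h_S(x)=E\Big(\frac{|\mathcal R\cap S|}{R\vee1}\,\Big|\,X=x\Big).$$
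The next lemma applies the duality for problems with given marginals. Vovk et al. (2022) use this duality to study the merging of p-values.

**Lemma 2.** *Let the procedure be valid on (D1), with null laws $P_{0,i}$, and let $\alpha_1>\alpha$. For each $S$, there are Borel functions $\phi_{S,i}$ with values in $[0,\infty]$ such that*
$$\sum_{i\in S}P_{0,i}(\phi_{S,i})<\alpha_1,\qquad h_S(x)\le\sum_{i\in S}\phi_{S,i}(x_i)\quad\text{for all }x.$$

**Part (a).** Put $s=\lceil(1-\kappa)m\rceil$ and $\alpha_1=\alpha's/m>\alpha$. Apply Lemma 2 to one set of size $s$.

By symmetry, we may average the inequality over permutations of this set, which replaces all the functions by their average $\phi$. Add a constant so that $P_0(\phi)=\alpha'/m$, and define $g=m\phi f_0/\alpha'$. Using symmetry again,
$$h_S(x)\le\frac{\alpha'}m\sum_{i\in S}\frac1{\rho(x_i)}\tag{8}$$
for every $S$ of size $s$. Both sides are additive in $S$. Averaging over subsets of size $s$ therefore extends (8) to every $S$ with $|S|\ge s$.

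Let $u_i=\alpha'k/\{m\rho(x_i)\}$ and $A=\{i:u_i\ge1\}$. If $|A|\ge k$, then (4) is immediate. Otherwise $|A^c|\ge s$. Applying (6) with $v_i=1\{i\notin A\}$, and then (8), gives
$$E(R\wedge k\mid X=x)\le kh_{A^c}(x)+|A|\le\sum_i\min(1,u_i).$$

**Part (b).** Let $n=\#\{i:U_i\rho(x_i)\le\alpha'k/m\}$. This is a sum of independent indicators, with mean at least $k$ by (4). Chernoff's bound gives $n\ge(1-\epsilon)k$ with probability at least $1-e^{-\epsilon^2k/2}$. On that event, $\alpha'k/m\le\alpha'n/\{(1-\epsilon)m\}$. So BH at level $\alpha'/(1-\epsilon)$ rejects at least $n$ hypotheses.

**Part (c).** Symmetrize the procedure by applying it after an independent uniform permutation. This preserves validity and the law of $R$ under i.i.d. data. Obtain $g_m$ from part (a), using a level $\alpha''$ strictly between $\alpha/(1-\kappa)$ and $\alpha'$.

If rate $r\in(0,\kappa]$ is attained at $F$, then (4) with $k=rm$ gives
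$$P_F(U_1\rho_1\le\alpha''r)\ge r-o(1).$$
By Chebyshev's inequality, the number $n$ of inputs at most $\alpha''r$ satisfies $n/m\ge r-o_P(1)$. With probability tending to one, $\alpha''r\le\alpha'n/m$, and Algorithm 2 rejects at least $n$ hypotheses. ∎

### A.4 Proof of Proposition 2

We may assume $a<1$. Choose $\kappa$ and $\alpha'$ with $\alpha/(1-\kappa)<\alpha'<1$, and write $\bar\Phi$ for the normal upper tail.

Since $\bar\Phi(n-1)/\bar\Phi(n)\to\infty$, for each large integer $n$ there is $\pi_n\in(0,1)$ with
$$r_n:=F_{\pi_n}\{(n,\infty)\}=\bar\Phi(n)/a\le\kappa .$$
Then $r_n\le r_a(F_{\pi_n})$. The likelihood ratio $L_n(x)=1-\pi_n+\pi_ne^{x-1/2}$ is increasing, so $L_n(n)\le1/a$. Hence $L_n(x)\le1+e^{x-n}/a$.

Suppose that a valid procedure attains every $r_n$. Apply (4) to its symmetrization with $k=r_nm$, and split the expectation at $n+1$. As $m\to\infty$,
$$1-o(1)\le\frac{F_{\pi_n}\{(n+1,\infty)\}}{r_n}+\alpha'+\frac{\alpha'}a\int_{-\infty}^{n+1}e^{x-n}g_m(x)\,dx .$$
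The first term on the right tends to zero as $n\to\infty$. For all large $n$, the integral therefore has lower limit in $m$ at least $a(1-\alpha')/2$.

However, $\sum_n1\{x\le n+1\}e^{x-n}<5$ for every $x$, and $g_m$ is a density. Summing over sufficiently many values of $n$ gives a contradiction. ∎

### A.5 Proof of Theorem 4

The main step is the following lemma.

**Lemma 3.** *There is a nondecreasing function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$, that has the following property. Let $H$ be a random nonnegative measure on $\mathbb R$ with fixed mass $\nu\le1$ and $EH=\nu P_0$. Let $N$ and $H^\circ$ be nonrandom nonnegative measures with masses $1-\nu$ and $\nu$. Let $A$ be an event with $P(A)H^\circ\le P_0$. Suppose that*

- *$\|N+H^\circ-F^\circ\|\le\epsilon$ for some $F^\circ\in\mathcal M$;*
- *on $A$, $\|N+H-\hat F\|\le\epsilon$ for a random $\hat F\in\mathcal M$.*

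*Then $E(1_A\|H-H^\circ\|)\le\omega(\epsilon)$.*

Take $\eta_m=\{\omega(2\epsilon_m)+\epsilon_m\}^{1/3}$, and abbreviate $\eta=\eta_m$ and $\epsilon=\epsilon_m$. Write $F_m=N+H$, where $N$ and $H$ are the contributions of the non-nulls and the nulls, and let $\nu=|S|/m$. Let $A$ be the event that the fit check passes and $\hat r\ge\eta$.

Every mixture in $\mathcal M\setminus\{P_0\}$ has a positive, strictly convex likelihood ratio $\int e^{\mu x-\mu^2/2}\,dG(\mu)$. It therefore satisfies (A1), and the sublevel sets of this ratio are intervals. If $\hat F=P_0$, then $\hat r=0$. Thus on $A$, the region $\hat\Gamma$ is well defined and is the complement of an interval, and
$$R/m\ge\hat r-\epsilon.\tag{9}$$
We write $\hat D$ and $\hat\beta$ for the functions associated with $\hat F$.

**FDR in part (a).** Condition on the non-null statistics. Then $N$ is fixed and $EH=\nu P_0$. Put $q=P(A)$. We may assume that $q>\alpha$ and $\nu>0$.

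Let $H^\circ=E(H\mid A)$ and $c=\nu/q$, so that $H^\circ\le cP_0$. Lemma 3 applies with $F^\circ=E(\hat F\mid A)\in\mathcal M$. With $\Delta=\|H-H^\circ\|+\epsilon$, it gives
$$E(1_A\Delta)\le\omega(\epsilon)+\epsilon\le\eta^3.\tag{10}$$

Work on $A$. Since $H\le F_m$, every interval $I$ satisfies $H^\circ(I)\le\hat F(I)+\Delta$. Put $b=\max(c,\lambda)$ and $I_b=\{\hat L\le b\}$. Then
$$\nu\le\hat F(I_b)+\Delta+bP_0(I_b^c)=1-\hat D(b)+\Delta.\tag{11}$$

We also claim that
$$qH^\circ(\hat\Gamma)\le\nu\,\frac{\hat r-\hat D(b)}b+2\Delta.\tag{12}$$
If $c\le\lambda$, this follows from $qH^\circ\le\nu P_0$ and $\lambda P_0(\hat\Gamma)=\hat r-\hat D(\lambda)$. If $c>\lambda$, then $b=c$, and $\hat\Gamma$ is the disjoint union of $I_b^c$ and at most two intervals. Hence
$$H^\circ(\hat\Gamma)\le bP_0(I_b^c)+\hat r-\hat F(I_b^c)+2\Delta=\hat r-\hat D(b)+2\Delta .$$
Multiplying by $q=\nu/b\le1$ gives (12).

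Now $0\le\hat r-\hat D(b)\le1-\hat D(b)\le b$. Also, (2) gives
$$\{1-\hat D(b)\}\{\hat r-\hat D(b)\}\le\alpha b\hat r.$$
Combining these facts with (11) and (12) yields $qH^\circ(\hat\Gamma)\le\alpha\hat r+3\Delta$.

The measures $H$ and $H^\circ$ have equal mass, and $\hat\Gamma$ is the complement of an interval. Therefore $qH(\hat\Gamma)\le\alpha\hat r+4\Delta$. For large $m$, (9) and (10) bound the conditional FDR by
$$E\Big\{1_A\frac{\alpha\hat r+4\Delta}{q(\hat r-\epsilon)}\Big\}\le\frac{\alpha\eta}{\eta-\epsilon}+\frac{4\eta^3}{\alpha(\eta-\epsilon)}=\alpha+o(1).$$
This bound does not depend on the law or on the non-null values.

**FDR in part (b).** Here we do not condition. Let $N^\circ=EN$. The non-nulls are independent and intervals form a VC class, so $E\|N-N^\circ\|\le Cm^{-1/2}$ for an absolute constant $C$. The event $B=\{\|N-N^\circ\|\le\epsilon\}$ thus has probability $1-O(m^{-1/6})$.

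The measure $N^\circ+\nu P_0$ belongs to $\mathcal M$, and its mixing distribution has mass at least $\nu$ at zero. Apply Lemma 3 with $N^\circ$, with $H^\circ=\nu P_0$, on the event $A\cap B$, and with tolerance $2\epsilon$. Markov's inequality gives
$$P\big(A\cap B\cap\{\|H-\nu P_0\|>\eta^2/2\}\big)\le2\eta .$$

On the rest of $A\cap B$, and for large $m$, we have $\|F_m-N^\circ-\nu P_0\|<\eta^2$. Hence $\hat\pi_0\ge\nu$.

Since $\hat\beta$ is strictly increasing on $[0,1]$, the definition of $\hat r$ gives $\hat\pi_0P_0(\hat\Gamma)\le\alpha\hat r$. The false discovery proportion on this event is therefore at most
$$\frac{\alpha\hat r+\eta^2}{\hat r-\epsilon}\le\frac{\alpha\eta+\eta^2}{\eta-\epsilon}=\alpha+o(1).$$
All these bounds are uniform over (D3).

**Rates.** Let the data be i.i.d. from $F\in\mathcal M$. We may assume $F\ne P_0$, since both target rates vanish at $P_0$. With probability tending to one, $\|F_m-F\|<\epsilon$. The check then passes and $\|\hat F-F\|\le2\epsilon$. The most powerful regions for both mixtures are complements of intervals, so
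$$\sup_c|\hat D(c)-D(c)|\le2\epsilon,\qquad\sup_t|\hat\beta(t)-\beta(t)|\le2\epsilon .$$

For part (a), fix $0<r<r^*(F)$. For any model, the inequality in (2) is automatic when $c<1-r$ or $c>1/\alpha$. On the remaining compact interval, it holds for $F$ with a positive margin by Lemma 1(i). It therefore holds for $\hat F$, and $\hat r\ge r$, with probability tending to one.

For part (b), suppose that $G_n*P_0\to G*P_0$ weakly. Characteristic functions show that $G_n\to G$ weakly, so $\limsup G_n(\{0\})\le G(\{0\})$. It follows that $\hat\pi_0\le\pi_0+o_P(1)$.

Fix $0<r<r_{\alpha/\pi_0}(F)$. Since $\beta(t)/t$ is strictly decreasing, there is $\pi'>\pi_0$ with $\beta(\alpha r/\pi')>r$. This is also true when $\pi_0=0$. Again, $\hat r\ge r$ with probability tending to one. In both cases, (9) gives the stated rate.

**Part (c).** Let $\alpha_m$ be the larger of $\alpha$ and the worst-case FDR over the relevant class. We have shown that $\alpha_m\to\alpha$. Retaining the output independently with probability $\alpha/\alpha_m$ gives validity and preserves the rates.

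Optimality on (D2) is Theorem 1(a). A procedure valid on (D3) controls the FDR under the working model, by conditioning on the means. With $v=\min(1,c/L)$, the Lfdr is at least $\pi_0v/c$. Hence (6) gives
$$\alpha\ge\frac{\pi_0}{ck}\{E_F(R\wedge k)-mD(c)\}.$$
By (1), every attained rate is at most $r_{\alpha/\pi_0}(F)$. ∎

### A.6 Proof of Theorem 5

Put $\nu=1-\kappa$ and $\alpha_1=\nu^2\alpha'>\alpha$, and take the functions from Lemma 2. Let $S$ contain each index independently with probability $\nu$, and define $\phi_i=E_S(1\{i\in S\}\phi_{S,i})$.

Add a positive constant to each $\phi_i$ so that $\sum_iP_{0,i}(\phi_i)=\alpha_1$. Define
$$w_i=\frac{mP_{0,i}(\phi_i)}{\alpha_1},\qquad g_i=\frac{\phi_if_{0,i}}{P_{0,i}(\phi_i)},\qquad u_i=\frac{\alpha'kw_i}{m\rho_i}=\frac{k\phi_i}{\nu^2}.$$

Fix a model (5), with marginals $F_i$. Let $v_i\in[0,1]$ be the density with respect to $F_i$ of
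$$(1-\pi_i)P_{0,i}+\pi_i1\{u_i<1\}P_{1,i}.$$
Then $\nu_i:=F_i(v_i)\in[\nu,1]$.

Given the data, put each $i$ in $S$ independently with probability $\nu v_i(X_i)/\nu_i$. Marginally, $S$ has the law used to define $\phi_i$. Given $S$, an observation with $i\in S$ has law $v_iF_i/\nu_i$. Lemma 2 therefore gives
$$\nu\,E\frac{\sum_{i\in\mathcal R}v_i(X_i)}{R\vee1}\le Eh_S(X)\le\frac1\nu\sum_iF_i(v_i\phi_i).$$

By (6),
$$
\begin{aligned}
E(R\wedge k)&\le\sum_i\{F_i(v_iu_i)+F_i(1-v_i)\}\\
&\le\sum_iP_{0,i}(u_i)+\sum_i\pi_iP_{1,i}(u_i\wedge1).
\end{aligned}
$$
The first sum in the last line equals $\alpha'k$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

**Part (i).** We first show that $D(1/\alpha)>0$. Otherwise $L\le1/\alpha$ almost surely, and (A1) gives $D(c)=o(1-\alpha c)$ as $c\uparrow1/\alpha$. But (2) implies $r^*\{1-\alpha c-D(c)\}\le D(c)$. This forces $r^*=0$, a contradiction.

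Multiplying the inequality for $r^*$ by $r/r^*$ gives
$$r\le\frac r{r^*}D(c)+\frac{\alpha cr}{1-D(c)}.$$
This proves strictness when $D(c)>0$. If $D(c)=0$, then $c>1/\alpha$, and strictness is immediate.

**Part (ii).** By continuity and compactness, it suffices to find a positive margin for each $d\in[0,r]$. Suppose there is none for some $d$, and put $t_1=\alpha r/(1-d)$. Then
$$\beta(t)\le r+c(t-t_1)\qquad\text{for }0\le t\le t_1\tag{13}$$
holds with $c=(r-d)/t_1$. Let $c$ now be the largest slope for which (13) holds. It is finite, as is seen by taking $t=0$.

We claim that (13) then also holds for $t>t_1$. If it failed at such a $t$, the line through $(t_1,r)$ and $(t,\beta(t))$ would have slope greater than $c$. By maximality, $\beta$ would lie strictly above this line at some point to the left of $t_1$. Concavity would give $\beta(t_1)>r$, contradicting (13).

Since $\beta(1)=1>r$, we have $c>0$. Moreover, $D(c)\le r-ct_1\le d$. Thus
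$$D(c)+\frac{\alpha cr}{1-D(c)}\le r-ct_1+\frac{\alpha cr}{1-d}=r,$$
which contradicts part (i). ∎

### B.2 Proof of Lemma 2

We use the following form of the duality theorem of Kellerer (1984). Let $h$ be a bounded function on a finite product of Polish spaces, with analytic upper level sets. The supremum of $\int h\,dQ$ over laws $Q$ with given marginals $P_i$ equals the infimum of $\sum_iP_i(\phi_i)$. The infimum is over integrable Borel functions $\phi_i$, with values in $(-\infty,\infty]$, that satisfy $h(x)\le\sum_i\phi_i(x_i)$ everywhere.

For nonempty $S$, put $h(x_S)=\sup_{x_{S^c}}h_S(x)$. Its upper level sets are analytic. For each $\epsilon>0$, the Jankov–von Neumann selection theorem provides a universally measurable choice of $x_{S^c}$ that comes within $\epsilon$ of the supremum.

Complete any coupling $Q$ of the null marginals with these non-null values. The resulting law is in (D1), so $\int h\,dQ\le\alpha+\epsilon$. Letting $\epsilon\downarrow0$ and applying duality gives the required functions, apart from their signs.

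Since $h\ge0$, their infima are finite and have a nonnegative sum. Adding constants that sum to zero makes each function nonnegative. ∎

### B.3 Proof of Lemma 3

We use the theorem of Hardy (1933): if $|u(x)|\le Ce^{-x^2/2}$ and $|\int e^{itx}u(x)\,dx|\le Ce^{-t^2/2}$ for all real $x$ and $t$, then $u$ is a constant multiple of $e^{-x^2/2}$ almost everywhere.

Define $\omega(\epsilon)$ as the supremum of $E(1_A\|H-H^\circ\|)$ over all instances satisfying the hypotheses. Write $H(x)=H\{(-\infty,x]\}$, and let $x_l$ be the $l/K$ quantile of $P_0$. Monotonicity, equality of total masses and $P(A)H^\circ\le P_0$ give
$$E(1_A\|H-H^\circ\|)\le2\sum_{l=1}^{K-1}E\{1_A|H(x_l)-H^\circ(x_l)|\}+\frac2K .$$
Since $K$ is arbitrary, it suffices to show that $E\{1_A|H(x)-H^\circ(x)|\}\to0$ for each fixed $x$, uniformly over instances, as $\epsilon\to0$.

Suppose instead that this expectation is at least $\delta>0$ along a sequence of instances with $\epsilon_n\to0$. In the $n$th instance, put
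$$\xi=1_A\,\mathrm{sign}\{H(x)-H^\circ(x)\}.$$
The signed measure $E\{\xi(H-H^\circ)\}$ has a density $u_n$ satisfying
$$|u_n|\le2f_0,\qquad\int u_n=0,\qquad\int_{-\infty}^xu_n\ge\delta.\tag{14}$$

Also, $E\{\xi(\hat F-F^\circ)\}=\sigma_n*P_0$ for a signed measure $\sigma_n$ of total variation at most two. The measure $N$ cancels between the two approximations in the lemma. Hence, for every interval $I$,
$$\Big|\int_Iu_n-(\sigma_n*P_0)(I)\Big|\le2\epsilon_n.\tag{15}$$

Pass to a subsequence along which $u_n/f_0\to u/f_0$ weak-star in $L^\infty(P_0)$ and $\sigma_n\to\sigma$ weak-star against $C_0(\mathbb R)$. The limit $u$ satisfies (14).

For a bounded interval $I$, the function $\mu\mapsto P_0(I-\mu)$ belongs to $C_0(\mathbb R)$. So (15) gives $u=\sigma*f_0$ almost everywhere. The Fourier transform of $u$ is therefore bounded by $2e^{-t^2/2}$.

By Hardy's theorem, $u$ is a multiple of $f_0$. Its integral is zero, so $u=0$. This contradicts $\int_{-\infty}^xu\ge\delta$. ∎
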